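# Recursive Eigenvalue Tests Do Not Stop in Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bickel and Sarkar estimate the number of communities in a network by splitting it recursively, until a largest-eigenvalue test accepts each part as an Erdős–Rényi graph. Their theory covers dense graphs, and for sparse graphs they recalibrate the test by simulation. We show that such recalibration cannot carry the recursion to sparse graphs. A spectral split inflates the degree variance inside both parts, and this raises the next test statistic by more than its null fluctuation. On an Erdős–Rényi graph the recursion therefore returns either one cluster or a diverging number of them. On a two-block model with any fixed signal strength above the detection threshold, the number of clusters diverges. The results hold for mean degree $\log n\ll d\ll(\log n/\log\log n)^2$. They extend to $d\le n^{1/3-\delta}$ if each split reassigns a vanishing fraction of nodes at random.

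## 1 Introduction

Many clustering methods for networks need the number of communities as an input. Bickel and Sarkar (2016) remove this requirement by testing whether the graph is Erdős–Rényi, splitting it if the test rejects, and repeating on both parts. They prove that their statistic has a Tracy–Widom limit for constant edge probability. For sparse graphs they match its first two moments by simulation, and they treat the splitting method as interchangeable.

Later work shows how to calibrate the *first* test at much lower density. Lee and Schnelli (2018) locate the null statistic at $2+1/d$, where $d$ is the mean degree, and obtain Tracy–Widom fluctuations for $d\ge n^{1/3+\epsilon}$. Huang and Yau (2022) and He, Huang and Wang (2025) reach $d\ge n^\epsilon$ with a random centering.

Every subsequent test, however, sees a subgraph selected from the same edges. Li et al. (2022) prove consistency of recursive partitioning at polylogarithmic degree, when the signal is strong enough for each split to recover the blocks exactly. Selection then has no effect.

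We study what happens without exact recovery. After one spectral split of an Erdős–Rényi graph, the statistic of either part is at least
$$2+\frac{1+6/\pi-16/\pi^2-o_P(1)}{\bar d},$$
where $\bar d$ is the mean degree of that part. The null value is $2+(1+o_P(1))/\bar d$, so the test rejects with probability tending to one, even with its exact null quantiles. The excess persists at every depth, and at every fixed signal strength above the detection threshold.

This does not contradict the dense theorem, where $1/d$ is far below the Tracy–Widom scale $n^{-2/3}$. We conjecture that the failure continues until these two scales meet.

## 2 Preliminaries and Main Result

We write $J=\mathbf 1\mathbf 1^T$, and $\Pi$ for the projection onto $\mathbf 1^\perp$. A subscript $S$ denotes restriction to $S$. Matrix errors are in operator norm. An event holds *w.h.p.* if its probability tends to one, and *overwhelmingly* if it fails with probability $O(n^{-D})$ for every $D$.

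**Stochastic blockmodels.** Let $\sigma\in\{\pm1\}^n$ be balanced and let $p=d/n$. The graph has no loops, and its edges are independent with
$$P(A_{ij}=1)=p\big(1+\beta\sigma_i\sigma_j/\sqrt d\big).$$
We fix either $\beta=0$, the Erdős–Rényi model, or $\beta>1$, the range above the Kesten–Stigum threshold. Put $\theta=2$ in the first case and $\theta=\beta+1/\beta$ in the second. Throughout, $\log n\ll d\le n^{1/3-\delta}$ for a fixed $\delta>0$.

**The recursion.** For a set $S$ of $N$ nodes, let $d_i$ be the degrees within $S$, let $\bar d$ be their mean, and let $\hat p=\bar d/(N-1)$. The statistic is
$$T(S)=\frac{\lambda_1\big(A_S-\hat p(J-I)\big)}{\sqrt{\bar d(1-\hat p)}}.$$
Starting from $[n]$, the algorithm splits each set whose statistic exceeds a critical value. Let $\hat k$ be the final number of parts.

**Spectral splits.** Let $M_S=\Pi A_S\Pi/\sqrt{Np}$. A random vector $v$ is *diffuse* if, for every $\epsilon>0$,
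$$\lim_{L\to\infty}\limsup_n P\Big(\sum_i v_i^2\,1\{|v_i|>L\}>\epsilon n\Big)=0.$$

**Definition 2.1.** A split of $S$ is *spectral* if, outside $o_P(n)$ nodes, it follows the signs of a diffuse vector $v\perp\mathbf 1$ with $\|v\|^2=N$ and $v^TM_Sv\ge(2-o_P(1))N$. For $S=[n]$, the constant $2$ is replaced by $\theta$.

We work under either of two conditions.

- **(A)** $d\ll(\log n/\log\log n)^2$.
- **(B)** As the last step of every split, each node changes side independently with probability $q$, where $q\to0$ and $q^2\log n\to\infty$.

**Theorem 2.2.** *Assume (A) or (B). Fix $m\ge1$, and let $S$ be obtained from $[n]$ by $m$ successive spectral splits. Then $N/n\to2^{-m}$ in probability, and*
$$T(S)\ge2+\frac{1+b_m-o_P(1)}{\bar d},\qquad b_m=2^{1-m}\kappa(\beta)+(2-2^{2-m})\kappa(0).$$
*Here $\kappa(0)=6/\pi-16/\pi^2\approx0.289$. The constant $\kappa(\beta)$, given in Lemma 3.5, is positive for every $\beta>1$.*

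The next lemma supplies splitting rules to which the theorem applies. *Semidefinite bisection* maximizes $\operatorname{tr}(M_SX)$ over $X\succeq0$ with unit diagonal, draws $\zeta\sim N(0,X)$, and cuts by the signs of $\Pi\zeta$ (Goemans and Williamson, 1995; Montanari and Sen, 2016).

**Lemma 2.3.**

*(a) Let $\beta>1$. Take the second eigenvector of $A$, or of the normalized Laplacian $D^{-1/2}AD^{-1/2}$, possibly regularized by first adding $O(p)J$ to $A$. Splitting $[n]$ by its signs, or by 2-means on its entries, is spectral.*

*(b) Semidefinite bisection is spectral on every set produced by spectral splits, and on $[n]$ if $\beta=0$. So is the rule that cuts by the signs of the top eigenvector of $M_S$ when its kurtosis is at most $10$, and uses semidefinite bisection otherwise.*

Part (a) includes the method of Amini et al. (2013), which Bickel and Sarkar use.

### 2.1 The Hypothesis Test

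The critical value is determined by graphs on which no selection has occurred.

**Lemma 2.4.** *If $\beta=0$, then $T([n])=2+(1+o_P(1))/d$. For every $\epsilon>0$, overwhelmingly $T([n])\le2+(1+\epsilon)/d$. The same holds with $p$ in place of $\hat p$.*

Call a test *calibrated* if its critical value is at most $2+(1+o_P(1))/\bar d$ on sets of size proportional to $n$. This includes the uncorrected Tracy–Widom test at any level $\alpha\ge n^{-C}$. By Lemma 2.4, it includes the exact quantile under $G(N,\hat p)$ at any such level. At fixed level it also includes the correction of Bickel and Sarkar, whose critical value is the mean of fifty replicates plus a fixed multiple of their standard deviation.

**Corollary 2.5.** *Assume (A) or (B), a calibrated test, and spectral splits.*

1. *If $\beta=0$, then $P(2\le\hat k\le k)\to0$ for every fixed $k$.*
2. *If $\beta>1$, then $\hat k\to\infty$ in probability.*

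*If $\beta>1$ and only the first split is known to be spectral, then still $\hat k\ge4$ w.h.p.*

In particular, under (A) the published algorithm, with no modification, is inconsistent on the two-block model for every fixed $\beta>1$.

**Relationship to earlier work.** Auerbach, Auerbach and McKenzie (2026) study selection bias in the edge density of estimated groups. Here the density is re-estimated at every step, and the remaining bias comes from the variance of the degrees. Elon (2008) computed degrees within nodal domains of regular graphs under a Gaussian wave hypothesis. Backhausz and Szegedy (2019) proved Gaussianity of approximate eigenvectors for those graphs.

Our proof borrows three ideas. The decomposition of a spiked matrix along its outlier is in the spirit of Montanari and Venkataramanan (2021). The passage from Gaussian matrices to graphs follows Chatterjee (2005) and Montanari and Sen (2016). Under (A) we use balls in the universal cover, as in Hoory (2005) and Jiang (2019). Their bounds are too weak here: Jiang's degree bound has coefficient $3/4$ on the degree variance, and we need the sharp coefficient $2$.

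### 2.2 Conjecture on Denser Graphs

**Conjecture 2.6.** For splits by the exact top eigenvector of $M_S$, Theorem 2.2 holds with equality, and without (B), whenever $\log n\ll d\ll n^{2/3}$.

## 3 Proof of Main Result

We first find the degree distribution after $m$ splits, and then bound the largest eigenvalue in terms of its variance. Put
$$H=(A-EA)/\sqrt d,\qquad Y=H+\beta\sigma\sigma^T/n=(A-pJ)/\sqrt d+o(1).$$
Let $\mathfrak m(z)$ be the Stieltjes transform of the semicircle law, with $\mathfrak m+1/\mathfrak m=z$ and $|\mathfrak m|\le1$. GOE matrices are scaled to have limiting spectrum $[-2,2]$. We use the following known results.

**Result 3.1** (Benaych-Georges, Bordenave and Knowles, 2020; Chernoff's bound). Overwhelmingly, $\|H\|\le2+o(1)$ and all degrees are $(1+o(1))d$.

**Result 3.2** (Benaych-Georges and Nadakuditi, 2011). Let $W$ be GOE. Its ordered eigenvalues approach the semicircle quantiles uniformly. If $P$ is a deterministic projection of bounded rank, then $\lambda_1(W+P)\to2$. By Gaussian concentration, fixed deviations from these statements have exponentially small probability. For a unit vector $u$ and $a>0$,
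$$u^T(z-W-auu^T)^{-1}u\to\mathfrak m/(1-a\mathfrak m),$$
and $\lambda_1(W+auu^T)$ tends to $2$ if $a\le1$ and to $a+1/a$ otherwise.

In the next two results, $\beta=0$ and $H$ is divided by $\sqrt{1-p}$.

**Result 3.3** (Lee and Schnelli, 2018, Theorem 2.9). If $d\ge n^c$, then for every $\epsilon>0$, overwhelmingly $|\,\|H\|-2-1/d\,|\le n^\epsilon(d^{-2}+n^{-2/3})$.

**Result 3.4** (He, Knowles and Marcozzi, 2019, Theorems 2.2 and 2.7). For $n^{-0.99}\le|\operatorname{Im}z|\le1$, overwhelmingly $\max_{ij}|(z-H)^{-1}_{ij}-\mathfrak m\delta_{ij}|=o(1)$. Also, overwhelmingly, all unit eigenvectors of $H$ have entries at most $n^{-1/2+o(1)}$ in modulus.

### 3.1 Degrees after Splitting

For $\beta>1$, put $\tau=1/\beta$ and $\rho=\sqrt{1-\tau^2}$. Let $g$ be standard normal and $\varsigma$ an independent uniform sign. Let $(X,X_*)$ have the law of $(\rho\varsigma+\tau g,\ \tau\varsigma-\rho g)$ given that the first coordinate is positive. For $\beta=0$, put $\rho=0$, $\tau=1$, $X=|g|$ and $X_*=0$. Write $\mu=EX$ and $\omega=EX_*$.

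**Lemma 3.5.** *(a) For $0<r\le2^{-1/2}$, the covariance matrix of $(\sqrt{r\theta-r^2}\,X,\ \sqrt{r\tau}\,X_*)$ has norm less than one.*

*(b) $\kappa(\beta):=\operatorname{Var}(\theta\mu X+\tau\omega X_*)-\mu^2$ is positive.*

*Proof.* For $\beta=0$ we have $\mu^2=2/\pi$, and both claims are immediate.

Let $\beta>1$. Put $t=\rho/\tau$, $F=P(|g|\le t)$ and $f=F'$. The variables $X,X_*$ are orthonormal, and
$$\mu=\tau(tF+f),\qquad\omega=\tau(F-tf),\qquad\nu:=1-\mu^2-\omega^2=1-F^2-f^2\ge0.$$
Since $(F-tf)'=t^2f$, we have $0\le\omega\le t^3/3$. Also $d\mu/dt=\tau^2\omega\ge0$ and $1-\mu^2=\tau^2\operatorname{Var}|t+g|$. Hence $1-\mu^2\le\min(\tau^2,0.37)$.

(a) The first diagonal entry is at most $(\theta/\sqrt2-1/2)\min(\tau^2,0.37)$. With the factor $\tau^2$ this bound increases in $\tau$, and with the factor $0.37$ it decreases. Evaluating both at $\tau=0.6$ shows that the entry is below $0.41$. The second diagonal entry is at most $\tau/\sqrt2$. If $\tau\le0.8$, the trace is thus below one. If $\tau\ge0.8$, then $t\le3/4$, and the off-diagonal entry has modulus at most $\omega<0.15$. The norm is then below $0.71+0.15$.

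(b) Expanding the variance gives
$$\kappa+\mu^2=\beta^2\mu^2\omega^2+\theta^2\mu^2\nu+\tau^2\omega^2\nu.$$
As $\theta^2\ge\beta^2+2$, we get
$$\kappa/\mu^2\ge h(t):=t^2-(tF+f)^2+2(1-F^2-f^2).$$
Now $h'=2tk$, where
$$k=1-F^2-3Ff/t+2f^2,\qquad k'=\frac{f^2}{t^2}\Big[(t^2+3)\frac Ff-3t-4t^3\Big].$$
Since $F/f=t+t^3/3+t^5/15+\cdots$, the bracket is $-2t^3$ plus higher powers with positive coefficients. So $k$ first decreases and then increases. As $k(0+)=1-2/\pi$ and $k(\infty)=0$, it changes sign once, from positive to negative. Thus $h$ rises from $h(0)=2-6/\pi>0$ and then falls strictly to $h(\infty)=0$. ∎

Put $n_j=2^{-j}n$, $\theta_1=\theta$, and $\theta_j=2$ for $j\ge2$. An *$\epsilon$-chain* consists of sets $[n]=S_0\supset\dots\supset S_m$ and vectors $v_j\in\mathbb R^{S_{j-1}}$ such that
$$\big|\|v_j\|^2-n_{j-1}\big|\le\epsilon n,\qquad|\mathbf 1^Tv_j|\le\epsilon n,\qquad\sum_{S_j}v_j(i)_-+\sum_{S_{j-1}\setminus S_j}v_j(i)_+\le\epsilon n,$$
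and
$$Q_j:=2^{(j-1)/2}\,v_j^TY_{S_{j-1}}v_j/n_{j-1}\ge\theta_j-\epsilon.$$
For a smooth compactly supported $\phi$, its *observables* are
$$\frac{|S_m|}{n_m},\qquad Q_m,\qquad\frac1n\sum_i\phi(v_1(i)),\qquad\frac1{n_m}\sum_{i\in S_m}\phi\big(2^{m/2}(Y\mathbf 1_{S_m})_i\big).$$

**Lemma 3.6.** *Replace $H$ by a GOE matrix. There is a variable $\Xi_m$ of variance $1+b_m/2$ with the following property. Fix $\eta>0$, and call a chain atypical if some observable differs by more than $\eta$ from the corresponding entry of*
$$1,\qquad\theta_m,\qquad E\phi(\rho\varsigma+\tau g),\qquad E\phi(\Xi_m).$$
*Then $\lim_{\epsilon\to0}\limsup_nP(\text{an atypical }\epsilon\text{-chain exists})=0$.*

*Proof.* Otherwise, along a subsequence, an atypical $\epsilon_n$-chain with $\epsilon_n\to0$ exists with probability bounded below. Condition on this event and select such a chain. We show that its observables converge.

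The *reference law* of a tuple $(g_1,\dots,g_j,W_j)$ is that of independent $N(0,I_n)$ vectors and an independent GOE matrix. Call a tuple *tame* if its law is at most $e^{o(n)}$ times the reference law. Exponentially likely statements, including laws of large numbers, remain true for tame tuples. If each of $e^{o(n)}$ constructions gives a uniformly tame tuple, then so does any data-dependent choice among them.

Put $x_1=\rho\sigma+\tau g_1$ and $x_l=g_l$ for $l\ge2$. Put $x_*=\tau\sigma-\rho g_1$ if $\beta>1$, and $x_*=0$ otherwise. At depth $j$, write $[x]=x_{S_j}x_{S_j}^T/n_j$ and $r_l=2^{-(j-l+1)/2}$. Define $K_0=0$, $C_0=I$, and
$$K_j=\sum_{l\le j}r_l\theta_l[x_l]+r_1\tau[x_*],\qquad C_j=I-\sum_{l\le j}r_l^2[x_l].$$
We construct tame tuples inductively so that w.h.p. $S_j=\{i:x_1(i),\dots,x_j(i)>0\}$, and
$$2^{j/2}Y_{S_j}=K_j+C_j^{1/2}BC_j^{1/2}+o_P(1),\qquad B=\sqrt{n/|S_j|}\,(W_j)_{S_j}.\tag{1}$$
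For $\beta=0$, this is trivial at $j=0$. For $\beta>1$, Step 4 replaces Steps 1 and 2 at $j=0$.

*Step 1: the next vector avoids the earlier ones.* Let $U\subset\mathbb R^{S_j}$ be spanned by $\mathbf 1,x_*,x_1,\dots,x_j$. After centering, the groups $\{x_1,x_*\},\{x_2\},\dots,\{x_j\}$ are asymptotically orthogonal. Lemma 3.5(a) therefore gives $K_j+C_j\preceq2-c$ on $\mathbf 1^\perp$, for some $c>0$. Result 3.2 gives $B\preceq2-P_U+o_P(1)$, where $P_U$ projects onto $U$.

Write $y=v_{j+1}/\|v_{j+1}\|=y_U+y_\perp$. By (1),
$$2-o(1)\le Q_{j+1}\le y_U^T(K_j+C_j)y_U+2\|y_\perp\|^2+o_P(1)\le2-c\|y_U\|^2+o_P(1).$$
Thus $y_U\to0$, $Q_{j+1}\to2$ and $y^TBy\to2$.

*Step 2: extracting that vector.* Let $u_a$ be the eigenvectors of $B$, with random signs. If $\delta_n\to0$ slowly, then $y$ is $o_P(1)$-close to $u=\sum_{a\le\delta_nn}c_au_a$, for some $c$ in a fixed $\delta_n$-net of the unit sphere. This net has size $e^{o(n)}$.

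For a fixed $c$, rotate the first $\delta_nn$ eigenvectors by a fixed orthogonal matrix so that the first becomes $u$. Under the reference law the new basis is Haar distributed. Assign to its other vectors the ordered eigenvalues of an independent GOE matrix with one row and column removed. Adjoin an independent Gaussian row and column in direction $u$, and call the result $B'$. By Result 3.2, uniformly in $c$,
$$B=2uu^T+PB'P+o_P(1),\qquad P=I-uu^T.$$
Under the reference law, $u$ is uniform and $B'$ is an independent GOE matrix. Give $u$ an independent chi-distributed length and pad it with independent normals to obtain $g_{j+1}$.

Choosing $c$ from the data preserves tameness. It gives $\|v_{j+1}-x_{j+1}\|=o_P(\sqrt n)$ on $S_j$, and
$$2^{j/2}Y_{S_j}=K_j+2[x_{j+1}]+C_j^{1/2}PB'PC_j^{1/2}+o_P(1).$$

*Step 3: restricting.* The entries of $x_{j+1}$ have a continuous limit law. Hence its signs disagree with membership in $S_{j+1}$ at only $o_P(n)$ nodes of $S_j$. Resample those coordinates of $g_{j+1}$, conditioned on giving the required signs. There are $e^{o(n)}$ choices of nodes and signs, and each conditioning costs a factor $e^{o(n)}$. So tameness is preserved. The vector moves by $o_P(\sqrt n)$, and we recompute $P$ from it.

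Let $R$ consist of the rows of $C_j^{1/2}P$ indexed by $S_{j+1}$. Write $R=(RR^T)^{1/2}O$, where $O$ has orthonormal rows and depends only on $g_1,\dots,g_{j+1}$. We have $RR^T=C_{j+1}+o_P(1)$. Complete $\sqrt{|S_j|/n}\,OB'O^T$ with independent Gaussian entries to obtain $W_{j+1}$. Restriction turns each $[x]$ into half of the new $[x]$, so (1) follows at depth $j+1$.

*Step 4: the first split for $\beta>1$.* Take independent $g_1$ and GOE $B'$. With $u=x_1/\|x_1\|$ and $P=I-uu^T$, put
$$Y'=\theta uu^T+P(B'+\beta\sigma\sigma^T/n)P=\theta[x_1]+\tau[x_*]+PB'P+o_P(1).$$
By Result 3.2, the ordered eigenvalues of $Y$ and $Y'$ are uniformly close. Their spectral measures at $\sigma/\sqrt n$ have the same limit, because
$$\frac{\rho^2}{z-\theta}+\frac{\tau^2\mathfrak m}{1-\tau\mathfrak m}=\frac{\mathfrak m}{1-\beta\mathfrak m}.$$
Group the eigenvalues by rank into bins of slowly vanishing width. Match the corresponding eigenspaces so as to align the projections of $\sigma$. After a small further rotation, this gives an orthogonal $O$ with $O\sigma=\sigma$ and $OY'O^T=Y+o_P(1)$.

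Now conjugate both sides by an independent Haar rotation fixing $\sigma$. This preserves the law of $Y$ and restores that of $(g_1,B')$. We may therefore couple so that $Y=Y'+o_P(1)$, before any conditioning. The spectral gap gives $Q_1\to\theta$ and $v_1=\pm x_1+o_P(\sqrt n)$. Condition on the more likely sign, negating $\sigma$ and $g_1$ if needed, and apply Step 3.

*Step 5: the degrees.* The first three observables have now been identified. For the last, apply (1) at depth $m$ to $\mathbf 1$. Put $\mu_1=\mu$ and $\mu_l=\sqrt{2/\pi}$ for $l\ge2$. The entries of $BC_m^{1/2}\mathbf 1$ are asymptotically independent normals of variance $1-\sum r_l^2\mu_l^2$, independent of the $g_l$. So the limit law is that of
$$\Xi_m=r_1(\theta\mu X+\tau\omega X_*)+\sum_{l=2}^m2r_l\mu_l|Z_l|+\Big(1-\sum_{l\le m}r_l^2\mu_l^2\Big)^{1/2}Z_1,$$
with independent standard normals $Z_l$. Its variance is $1+r_1^2\kappa(\beta)+\sum_{l\ge2}r_l^2\kappa(0)=1+b_m/2$. ∎

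**Lemma 3.7.** *For the graph itself,*
$$\lim_{\epsilon\to0}\sup_L\limsup_nP(\text{an atypical }\epsilon\text{-chain with entries in }[-L,L]\text{ exists})=0.$$

*Proof.* Let $\Psi_x$ be $e^{O(n)}$ functions from symmetric matrices to $[0,1]$, whose first three derivatives in any one entry are $O(1/n)$. For a large constant $b$, the function
$$\Phi=(bn)^{-1}\log\sum_xe^{bn\Psi_x}$$
is within $1/4$ of $\max_x\Psi_x$ and obeys derivative bounds of the same order. Replace the entries of $H$ one at a time by those of a GOE matrix $W$. The expectation of a fixed smooth function of $\Phi$ changes by at most
$$\frac Cn\sum_{i\le j}\big(|EH_{ij}^2-EW_{ij}^2|+E|H_{ij}|^3+E|W_{ij}|^3\big)=o(1).$$
Consequently
$$P\big(\max_x\Psi_x(H)=1\big)\le P\big(\max_x\Psi_x(W)>0\big)+o(1),\tag{2}$$
and the same holds with $H$ and $W$ exchanged.

Since $\|Y\|$ is bounded, rounding to a fixed finite grid turns a bounded $\epsilon$-chain into a $2\epsilon$-chain and moves its observables by less than $\eta/2$. Let $x$ range over grid-valued tuples satisfying the conditions of a $2\epsilon$-chain that do not involve $Y$.

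Take $\Psi_x$ to be a smooth cutoff function of the $Q_j$ and the observables. Let it equal one on $2\epsilon$-chains with a deviation above $\eta/2$, and vanish except on $3\epsilon$-chains with a deviation above $\eta/4$. The derivative bounds hold because the vectors are bounded. Now apply (2) and Lemma 3.6. ∎

### 3.2 From Degrees to Eigenvalues

In this subsection $S$ is a random set with $N/n$ tending to a positive constant. We assume that the empirical law of
$$\xi_i=(d_i-\bar d)/\sqrt{\bar d}$$
converges weakly, in probability, to a law of variance $V$. By Result 3.1, $\bar d\asymp d$, $d_i\le C\bar d$ and $\sum\xi_i^2\le CN$. Also $\|A_S\psi\|\le C\sqrt d\,\|\psi\|$ whenever $\psi\perp\mathbf 1$.

For weights $w_{ij}$ on the directed edges of $S$, define
$$w^+_{ij}=\sum_{l\sim j,\ l\ne i}w_{jl},\qquad\Lambda=\frac{\sum\sqrt{w_{ij}w^+_{ij}}}{\sum w_{ij}}.$$

**Lemma 3.8.** *For every $\eta>0$, w.h.p. there are weights in $[1/2,2]$ with*
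$$2\Lambda\ge\sqrt{\bar d}\,\big(2+(2V-1-\eta)/\bar d\big).$$

*Proof.* Put $\varepsilon=\bar d^{-1/2}$. Write $\langle\cdot\rangle$ for the average over nodes and $\langle\cdot\rangle_E$ for the average over directed edges $(i,j)$. Let $\psi$ be $\xi$ clipped at $\pm L$ and then centered. Then $\langle\psi_if_j\rangle_E=O(\varepsilon)$ whenever $\langle f^2\rangle=O(1)$. Set
$$w_{ij}=1+\varepsilon(2\psi_i+3\psi_j),\qquad y_{ij}=w_{ij}^+/\bar d.$$
Since $\sum w_{ij}^+=\sum(d_i-1)w_{ij}$,
$$\langle y-w\rangle_E=\varepsilon^2\big(\langle\xi^2\rangle+2\langle\xi\psi\rangle-1+o(1)\big).$$

Next, $y_{ij}=\frac{d_j-1}{\bar d}(1+2\varepsilon\psi_j+3\varepsilon\bar\psi_{ij})$, where $\bar\psi_{ij}$ averages $\psi$ over the other neighbors of $j$. This average is bounded, and it tends to zero in mean square by the bound on $A_S\psi$. With $\zeta_j=\xi_j/(1+\sqrt{d_j/\bar d})$, we obtain, in mean square over edges,
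$$\sqrt{y_{ij}}-\sqrt{w_{ij}}=\varepsilon(\zeta_j-\psi_j/2-\psi_i)+o(\varepsilon).$$
Use $2\sqrt{wy}-2w=(y-w)-(\sqrt y-\sqrt w)^2$ to get
$$\varepsilon^{-2}\langle2\sqrt{wy}-2w\rangle_E=\langle\xi^2\rangle-\langle\zeta_j^2\rangle_E+\tfrac52\langle\xi\psi\rangle-\tfrac54\langle\psi^2\rangle-1+o(1).$$
Node $j$ contributes $\xi_j^2-(d_j/\bar d)\zeta_j^2$ to the first difference. This is nonnegative, and it equals $\frac34\xi_j^2+o(1)$ where $\xi_j$ is bounded. The difference is therefore at least $\frac34V-o_P(1)$. As $n$ and then $L$ tend to infinity, the next two terms tend to $\frac54V$. Finally, $\langle w\rangle_E\to1$. ∎

**Lemma 3.9.** *Suppose that (A) holds, or that $S$ is a part of a split satisfying (B), or that $S=[n]$. Then*
$$T(S)\ge2+(2V-1-o_P(1))/\bar d.$$

*Proof under (A).* Let $r=\lfloor\log n/(4\log2d)\rfloor$, so that $r^{-2}=o(1/d)$. For each directed edge $(i,j)$ and $k\le r$, consider the tree of nonbacktracking walks in $S$ of length less than $k$ that start at $i$ and do not first step to $j$.

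Let $z$ exceed the spectral radii of all these trees. Let $\gamma_{ij}^k>0$ be the root entry of the resolvent at $z$, and put $\gamma^0=0$. The Schur complement formula gives
$$z=1/\gamma_{ij}^{k}+\sum_{l\sim i,\ l\ne j}\gamma_{li}^{k-1}.$$
Average with weights $w_{ij}$, and put $a_k=\sum w^+\gamma^k/\sum w$. Cauchy–Schwarz gives $z\ge\Lambda^2/a_k+a_{k-1}$. Multiply by $s_k^2$, where $s_k=\sin(k\pi/(r+1))$, and sum:
$$z\sum s_k^2\ge2\Lambda\sum s_ks_{k+1}=2\Lambda\cos\frac\pi{r+1}\sum s_k^2.$$
So some tree has spectral radius at least $2\Lambda(1-o(1/d))$.

Let $f$ be its unit Perron vector, and let $u_i^2$ be the sum of $f^2$ over walks ending at $i$. The tree edges lying over a given graph edge form a matching. By Cauchy–Schwarz, $u^TA_Su$ is therefore at least that spectral radius. The unit vector $u$ is supported on at most $\sqrt n$ nodes, so centering costs at most $\hat p\sqrt n=o(d^{-1/2})$. Lemma 3.8 finishes this case.

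*Proof in the other cases.* The trees are now too shallow. Instead we prove a one-sided form of the same recursion for the resolvents of the graph.

Fix $\eta>0$ and $L\ge3$, and let $z\in(0,5/2)$ be a multiple of $1/n$. Call a set $R$ *good* if
$$z-(A_R-2pJ)/\sqrt d\succeq\eta/(2d),$$
and let $G=G^R$ be the inverse of the left side. Subsets of good sets are good. For $i\notin R$, put $a=(A_{ik})_{k\in R}$ and $y=a-2p\mathbf 1$, and define
$$\Delta_1(R,i)=\Big(\sum_ka_k(G_{kk}\wedge L)-y^TGy\Big)_+,\qquad\Delta_2(R,i)=\frac1d\sum_{j\ne k}a_ja_k(G_{jk}^2\wedge1).$$
Set both to zero if $R$ is not good or if $\sum a_k>2d$. Let $s=c\log n$, with $c$ so small that $se^{4sL}d^3/n\to0$. We claim that
$$E\big[e^{s\Delta_l(R,i)}\mid A_R\big]\le3\qquad(l=1,2).\tag{3}$$

For $l=1$, put $h_k=G_{kk}\wedge L$ and $p_k=Ea_k\le2p$. Write $e^{-sy^TGy}=E_\zeta e^{\mathrm i\zeta^Ty}$ with $\zeta\sim N(0,2sG)$. Integrate out $a$, using $|1+u|\le\exp(\operatorname{Re}u+|u|^2/2)$. This gives
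$$E\,e^{s(\sum a_kh_k-y^TGy)}\le(1+o(1))\,E_\zeta\exp\sum_kp_k(e^{sh_k}\cos\zeta_k-1).$$
The exponent has nonpositive mean, since $E\cos\zeta_k=e^{-sG_{kk}}$. As a function of a standard Gaussian vector, its squared Lipschitz constant is at most $8s\|G\|np^2e^{2sL}=o(1)$. By Gaussian concentration the right side is at most $1+o(1)$, which proves (3) for $l=1$.

For $l=2$, reveal the $a_j$ in order. Then $\Delta_2\le\sum a_jx_j$, where
$$x_j=\frac2d\,1\Big\{\sum_{k<j}a_k\le2d\Big\}\sum_{k<j}a_k(G_{jk}^2\wedge1).$$
These coefficients are predictable, with $x_j\le4$ and $\sum x_j\le4\|G\|^2$. The conditional mean of $e^{sa_jx_j}$ is at most $\exp(2pse^{4s}x_j)$. Hence $Ee^{s\Delta_2}\le\exp(8pse^{4s}\|G\|^2)\to1$, completing (3).

Given $A_R$, the rows of different nodes outside $R$ are independent. Markov's inequality and a union bound now show that w.h.p., for all $R$ and $z$,
$$\sum_{i\notin R}\Delta_l(R,i)\le3n/s.\tag{4}$$

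Condition on the graph and on everything preceding the final random reassignment. Adding one node of the parent set to a possible value of $S$ multiplies its probability by at most $1/q$. Thus (4) bounds the conditional mean of
$$\mathcal E=\frac1d\sum_{(i,j)}\Delta_1(S\setminus\{i,j\},i)+L\sum_{i\in S}\Delta_2(S\setminus i,i)$$
by $O(n/(sq^2))=o(n)$. Here the first sum runs over directed edges of $S$, and $z$ must be chosen before the reassignment.

The conditional variances of $N$ and of the edge count are $O(n)$ and $O(nd^2)$. So $\bar d=d_*(1+O_P(n^{-1/2}))$ for some $d_*$ that is known beforehand. Choose, up to rounding,
$$z=\sqrt{d_*/d}\,\big(2+(2V-1-2\eta)/d_*\big).$$
If $S=[n]$, take $d_*=d$. Then $E\mathcal E=o(n)$ follows directly from (3) and Jensen's inequality.

Suppose now that $T(S)\le2+(2V-1-3\eta)/\bar d$. Since $\hat p(J-I)\preceq2pJ$, the set $S$ is good, outside an event of vanishing probability. Put $\gamma_{ij}=G^{S\setminus j}_{ii}$ and $z'=z+2p/\sqrt d$. Schur complements give
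$$z'=\frac1{\gamma_{ij}}+\frac{y^TG^{S\setminus\{i,j\}}y}{d},\qquad G^{S\setminus\{i,j\}}_{kk}=\gamma_{ki}-\frac{(G^{S\setminus i}_{jk})^2}{G^{S\setminus i}_{jj}}.$$
All diagonal resolvent entries are at least $1/z'\ge1/3$. Summing with the weights of Lemma 3.8 yields
$$z'\sum w\ge\sum\Big(\frac w\gamma+\frac{w^+}d(\gamma\wedge L)\Big)-2\mathcal E.$$

Each summand is at least $2\sqrt{ww^+/d}$, unless $w^+/d<4w/L^2$. On such an exceptional edge the deficit is at most $8/L$, and for large $L$ its head has degree below $\bar d/2$. Since $\sum\xi_i^2\le CN$, there are $O(n/d)$ such nodes and $O(n)$ such edges. Therefore
$$z\ge2\Lambda/\sqrt d-O(1/(Ld))-o_P(1/d).$$
For large $L$, this contradicts Lemma 3.8 and the choice of $z$. ∎

### 3.3 Proof of Theorem 2.2 and Corollary 2.5

We use induction on $m$, so the sizes of the earlier sets are known. Fix $\epsilon>0$. By diffuseness, clipping the splitting vectors at a large constant gives a bounded $\epsilon$-chain with probability at least $1-\epsilon$. Lemma 3.7 then shows that $N/n\to2^{-m}$, and that the empirical law of $(d_i-Np)/\sqrt{2^{-m}d}$ tends to that of $\Xi_m$.

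These numbers have bounded mean square, so their average also converges. Hence the empirical law of $\xi$ tends to that of $\Xi_m-E\Xi_m$. Lemma 3.9 with $V=1+b_m/2$ proves the theorem.

For the corollary, run the splitting rule to depth $m$ regardless of the tests. Every $b_j$ is positive, so w.h.p. the test rejects all of the finitely many sets at depths $1,\dots,m$. Rejection of $[n]$ then forces $\hat k\ge2^{m+1}$. For $\beta>1$ that rejection occurs w.h.p., since the first splitting vector shows that $T([n])\ge\theta-o_P(1)$. The case $m=1$ gives the last assertion. ∎

### 3.4 Proof of Lemma 2.3

(a) Write $M=M_{[n]}=\tilde H+\beta\sigma\sigma^T/n+o(1)$, where $\tilde H=\Pi H\Pi$. In the Gaussian model, clipping $x_1$ gives bounded, almost centered vectors with Rayleigh quotient arbitrarily close to $\theta$. The reverse form of (2) therefore gives $\lambda_1(M)\ge\theta-o_P(1)$. By interlacing, $\lambda_2(M)\le2+o_P(1)$.

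Up to a vanishing error, the top eigenvector is proportional to $\sum_k\lambda_1^{-k}\tilde H^k\sigma$. This series converges geometrically and has norm of order $\sqrt n$. Each $\tilde H^k\sigma$ is a combination, with bounded coefficients, of vectors $H^l\sigma$ and $H^l\mathbf 1$.

The entries of these vectors have bounded fourth moments. Indeed, in the expansion into four walks from a fixed node, every edge must occur at least twice and then contributes $O(1/n)$. A connected graph with $e$ edges has at most $e$ further nodes to sum over. So the eigenvector is diffuse.

The degrees are uniformly $(1+o(1))d$, and the top unit eigenvector of each matrix in (a) is within $O(d^{-1/2})$ of $\mathbf 1/\sqrt n$. Projecting out this eigenvector and rescaling therefore gives $M+o_P(1)$. By the spectral gap, the second eigenvector is asymptotic to the top eigenvector of $M$. This proves the claim for signs.

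For 2-means, Lemma 3.7 and diffuseness show that the empirical law of the entries tends, with second moments, to that of $Z=\rho\varsigma+\tau g$. By the continuity argument of Pollard (1981), it suffices to show that zero is the unique optimal threshold for $Z$. A threshold $\pm c$ has between-group variance
$$E[|Z|;|Z|>c]^2/(1-u^2),\qquad u=P(|Z|\le c).$$
For a normal variable the unique maximum is at $u=0$ (Trushkin, 1982).

The logarithm of the ratio of the densities of $|Z|/E|Z|$ and $|g|/E|g|$ is concave in $x^2$. So the first density exceeds the second on an interval, and the first variable is smaller in convex order. At each $u$, the ratio $E[|Z|;|Z|>c]/E|Z|$ is thus at most its normal value, with equality at $u=0$. Uniqueness follows.

(b) We first show that the semidefinite value is at least $(2-o_P(1))N$. Suppose it is below $(2-3\eta)N$. By duality there is a diagonal $D\succeq M_S$ with mean entry below $2-3\eta$, and its entries are at least $-o(1)$. Delete the at most $2N/L$ nodes with entry above $L$, and round the other entries up to multiples of $\eta$. Only $e^{O(n)}$ pairs $(S',D')$ can result.

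For each pair, $n^{-1}\operatorname{tr}(\sqrt{n/N}H_{S'}-D')_+$ is convex and $O((nd)^{-1/2})$-Lipschitz in the edge variables. By Talagrand's convex concentration inequality, it is within $o_P(1)$ of its mean for all pairs at once. For our pair it is $o(1)$, since $M_S$ and $\sqrt{n/N}H_S$ differ by $o(1)$ plus a matrix of bounded rank and norm.

Pass to a subsequence along which $|S'|/N\to a$ and the entries of $D'$ have a limit law $\chi$. The limiting spectrum then lies in $(-\infty,0]$. By Pastur (1972), its Stieltjes transform satisfies $s(z)=\int(z+x-as(z))^{-1}d\chi(x)$. For $z>0$ the denominators are positive, by continuity from infinity. Jensen's inequality gives
$$z+\textstyle\int x\,d\chi\ge as+1/s\ge2\sqrt a,$$
which is false for small $z$ and large $L$.

Now let $v=\Pi\zeta$. Given $X$, we have $Ev_i^4\le48$, $E\|v\|^2\le N$ and $Ev^TM_Sv\ge(2-o(1))N$. As $\|M_S\|$ is bounded, $E\|v\|^2\ge cN$. The Gaussian small-ball bound then keeps $\|v\|^2/N$ away from zero in probability. So $v$ remains diffuse after normalization.

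The variable $(2\|v\|^2-v^TM_Sv)/N$ has bounded second moment and mean at most $o(1)$. It is also at least $-o_P(1)$, since otherwise $v$ would extend the earlier splits to a chain excluded by Lemma 3.7. Hence it tends to zero, and the split is spectral.

Finally, $N\lambda_1(M_S)$ is at least the semidefinite value, and bounded kurtosis implies diffuseness. This covers the second rule. ∎

### 3.5 Proof of Lemma 2.4

Replacing $\hat p$ by $p$ changes the statistic by $n^{-1/2+o(1)}=o(1/d)$ overwhelmingly. The standardized degrees have a standard normal empirical limit, so the lower bound is Lemma 3.9 with $V=1$.

For the upper bound, divide $H$ by $\sqrt{1-p}$. By Result 3.3 and passage to subsequences, we may assume $d=n^{o(1)}$. Let $z=x-\mathrm i\eta$, with $2+(1+\epsilon)/d\le x\le3$ and $n^{-0.6}\le\eta\le1$.

Let $G=(z-H)^{-1}$, and let $G'$ be the resolvent with node 1 removed. Write $s=n^{-1}\operatorname{tr}G$, $s'=n^{-1}\operatorname{tr}G'$ and $u=1/(z-s')$. If $h$ is the first row of $H$, then
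$$1/G_{11}=1/u-\zeta,\qquad\zeta=\zeta_1+\zeta_2=\sum_k(h_k^2-1/n)G'_{kk}+\sum_{k\ne l}h_kh_lG'_{kl}.$$
All these quantities are polynomially bounded, so the failure of overwhelming events can be ignored in expectations. Let $E_1$ average over $h$. Result 3.4, applied to both matrices, gives $\zeta=o(1)$ overwhelmingly, and
$$E_1\zeta=0,\qquad E_1\zeta_1^2=\frac{\mathfrak m^2+o(1)}d,\qquad E_1|\zeta_1|^2\le\frac Cd,\qquad E_1|\zeta_2|^2\le\frac C{n\eta}.$$

*Step 1: a bound on $u$.* Suppose $\eta\ge n^{-0.4}$. Vertex exposure and Azuma's inequality put $s$ and $s'$ within $n^{-0.05}$ of $\bar s=Es$ overwhelmingly. Expanding $G_{11}$ to second order in $\zeta$ gives $\bar s=(z-\bar s)^{-1}+(\mathfrak m^5+o(1))/d$, or
$$\bar s+1/\bar s=z-(\mathfrak m^3+o(1))/d.$$
The real part is at least $2+\epsilon/(2d)$, so $|\bar s|$ differs from one by at least $c/\sqrt d$. Since $|\bar s|\le1$ at $\eta=1$, continuity gives $|\bar s|\le1-c/\sqrt d$. Hence, with a smaller $c$,
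$$|u|\le1-c/\sqrt d\quad\text{overwhelmingly}.\tag{5}$$

*Step 2: wherever (5) holds, $\operatorname{Im}s\le n^{0.01}\eta$ overwhelmingly.* Put $Q=h^T(\operatorname{Im}G')h\ge0$ and $I=\operatorname{Im}s'$. Then
$$\operatorname{Im}G_{11}=|G_{11}|^2(\eta+Q),\qquad|G_{11}|^2=|u|^2\big(1+2\operatorname{Re}(u\zeta)+O(|\zeta|^2)\big).$$
Direct expansion, using $E|h_k|^r\le Cn^{-1}d^{1-r/2}$ and $\operatorname{Im}G'\succeq0$, gives
$$E_1Q=I,\qquad E_1[\zeta_1Q]=O(I/d),\qquad E_1[|\zeta_1|^2Q]=O(I/d).$$
Delocalization and $\|h\|_1\le C\sqrt d$ give $Q\le n^{o(1)}I$. So the terms involving $\zeta_2$ contribute $o(I/d)$, and
$$E_1\operatorname{Im}G_{11}\le C\eta+(1-c/\sqrt d)I.$$
Delocalization also gives
$$|s-s'|=\frac{|(G^2)_{11}|}{n|G_{11}|}\le\frac{C\operatorname{Im}G_{11}}{n\eta}\le n^{-0.3}\operatorname{Im}s.$$
Put $Z=\operatorname{Im}s$. By exchangeability, for every fixed $r$ and $D$,
$$EZ^r=E[Z^{r-1}\operatorname{Im}G_{11}]\le\Big(1-\frac c{2\sqrt d}\Big)EZ^r+C\eta\,EZ^{r-1}+n^{-D}.$$
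Thus $\|Z\|_r\le C_r\sqrt d\,\eta$, and Markov's inequality proves the claim.

*Step 3: excluding eigenvalues.* Let $z_1,z_2$ correspond to $\eta_1=n^{-0.4}$ and $\eta_2=n^{-0.6}$. Steps 1 and 2 apply at $z_1$, and the spectral decomposition gives
$$|s'(z_2)-s'(z_1)|\le(\eta_1/\eta_2)\operatorname{Im}s'(z_1)\le2n^{-0.19}.$$
So (5) also holds at $z_2$, and $\operatorname{Im}s(z_2)\le n^{-0.59}$. An eigenvalue within $\eta_2$ of $x$ would make this at least $n^{-0.4}/2$. A union bound over a grid of $x$, together with Result 3.1, completes the proof. ∎

## 4 Discussion

We have shown that better approximations to the null law cannot extend the recursive algorithm to sparse graphs. Selection adds at least $b_m/\bar d$ to the statistic, whereas the null law is concentrated on a scale $o(1/\bar d)$. To stop at depth $m$, a rule based on this statistic needs a critical value of at least $2+(1+b_m-o(1))/\bar d$. Its nominal level is then smaller than every power of $n$.

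Two restrictions remain. Above the range (A), we need the small random reassignment in (B). Below the first split, we have not proved that exact eigenvectors are diffuse, which is why Lemma 2.3(b) includes a kurtosis check. Neither restriction affects the inconsistency of the published algorithm under (A).

Lemma 3.9 also suggests a repair. One could center the statistic at $2+(2\hat V-1)/\bar d$, where $\hat V$ is the observed ratio of degree variance to mean degree. We do not know whether this gives a valid test after selection.
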